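\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title{Full Capacity Pre-Log of the Fiber Optical Channel with a Smooth Gaussian XPM Potential and an Unfiltered Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound is proved for the capacity of one channel of a wavelength-division multiplexed fiber, in the model where cross-phase modulation (XPM) is a Gaussian random potential in a linear Schr\"odinger equation. The potential has the covariance produced by band-limited, linearly propagating neighbors, and it is proportional to the launch power $P$. The input is band-limited, the noise level is fixed, neither end knows the potential, and the receiver has no filter. We show that the capacity is $(1+o(1))\log P$ per input symbol as $P\to\infty$, which is the growth of a fiber without XPM. Kakavand derived an upper bound that tends to zero from a lumped approximation of this model. For the model itself, no upper bound with pre-log below one can hold. The proof uses the trapping of light in the wells of a strong potential.
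\end{abstract}

\section{Introduction}
In a wavelength-division multiplexed (WDM) fiber, each channel sees a refractive index that fluctuates with the power in the other channels. Mitra and Stark~\cite{Mitra} described this effect, cross-phase modulation (XPM), by a Gaussian random potential. Taking the potential to be delta-correlated, they found a capacity lower bound that reaches a peak and falls to zero as the common launch power $P$ grows; see also~\cite{Green,Wegener}. Kakavand~\cite{Kakavand} sought a matching upper bound. He started from a Gaussian potential with the covariance of the XPM term and an unfiltered output in white noise. He then replaced the propagator by one independent random phase per symbol, obtained a bound of the form $\frac12\log(1+\mathrm{const}/P)+o(1)$, and suggested that it could be tightened.

Later results concern other models. Agrell and Karlsson~\cite{Agrell} proved that Gaussian interferers of power $P$ drive the rate to zero in a dispersionless four-wave mixing model, and left dispersive models open. Secondini and Forestieri~\cite{Secondini} obtained unbounded rates in approximate models of the fiber. Ghozlan and Kramer~\cite{Ghozlan} reached pre-log one under XPM, with no dispersion inside a channel and with interferers that use specially spaced constellations. Sefidgaran and Yousefi~\cite{Sefidgaran} reached pre-log $1/2$ in a single-user split-step model of fixed dimension. We know of no result that determines the pre-log of the continuous-time dispersive channel with a Gaussian potential.

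In this paper we determine it for the channel from which~\cite{Kakavand} starts, with the covariance computed for band-limited, linearly propagating neighbors. At fixed noise level $\sigma^2$, the capacity per input symbol satisfies
\begin{equation}\label{main}
(1-o(1))\log P\ \le\ \cC(P)\ \le\ \log(1+P/\sigma^2),\qquad P\to\infty .
\end{equation}
The upper bound is elementary, and the lower bound shows that it cannot be improved to leading order. The result is for an unfiltered receiver and a smooth potential. It does not cover a receiver confined to the input band, or the delta-correlated idealization.

The mechanism is as follows. A strong potential traps light in its wells, and the trapped light keeps its classical action. The distribution of energy over the action can be measured with relative error about $P^{-1/2}$. It depends on the input intensity and on the unknown potential, but in wells of a certain shape the two can be separated at a small cost in rate. The intensity has two real degrees of freedom per symbol, and each then carries about $\frac12\log P$ nats. The observation that intensity retains the full dimension of a band-limited signal is due to Mecozzi and Shtaif~\cite{Mecozzi}. A gain in pre-log from observing spectral broadening is known for fading channels~\cite{Dorpinghaus}.

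Section~\ref{sec:prop} defines the channel. In section~\ref{sec:model} we relate input and output inside one well. Section~\ref{sec:simple} removes the potential from this relation, and section~\ref{sec:cap} proves~\eqref{main}. Two lemmas are proved in the appendix.

\section{Signal Propagation in the Fiber}\label{sec:prop}
In this section we normalize the model given by Equations (2.5)--(2.7) and (3.1) of~\cite{Kakavand}, and record the properties of the potential that we need.

\subsection{Equation of Motion}
Choose the unit of time so that the bandwidth is one. The mean of the potential only produces a phase and is dropped. For either sign of the dispersion $\beta_2\ne0$, rescaling $z$ and conjugating if necessary gives
\begin{align}
i\partial_z x&=-\partial_t^2x+P\,V(z,t)\,x,\qquad 0\le z\le L,\label{motion}\\
y(t)&=x(L,t)+n(t).\label{output}
\end{align}
Here $n$ is circular white Gaussian noise of spectral density $\sigma^2>0$, and $V$ is a real centered Gaussian field. They are independent of each other and of the input. For $N$ neighbors carrying Gaussian signals with flat spectra, the covariance of the XPM term is
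\begin{equation}\label{cov}
\mathbb E\,V(z,t)V(z',t')=\Gamma(z)\Gamma(z')\sum_{l=1}^N|K_l(z-z',t-t')|^2 .
\end{equation}
We allow either of two descriptions of the neighbors.
\begin{itemize}
\item[(a)] They propagate with dispersion:
$K_l(z,t)=\frac1{2\pi}\int_{\omega_l-\pi}^{\omega_l+\pi}e^{i(\omega t-\omega^2z)}d\omega$.
Here $N\ge1$, and $\Gamma$ is any smooth positive function, such as a multiple of the loss factor $e^{-\alpha z}$.
\item[(b)] They move at constant group velocities, as in the covariance estimate of~\cite{Mitra}: $K_l(z,t)=\sinc(t-c_lz)$. Here $N\ge2$, $c_1\neq c_2$, and $\Gamma$ is a positive constant.
\end{itemize}
We write $\sinc t=\sin(\pi t)/(\pi t)$. A codeword of length $T$ is a waveform
\[
x(0,t)=\sum_{j=1}^Tx_j\sinc(t-j),\qquad \sum_{j=1}^T|x_j|^2\le TP .
\]
The receiver sees $y$, and neither end knows $V$. The capacity $\cC(P)$ is the supremum of the rates, in nats per symbol, at which the average error probability can be made to vanish as $T\to\infty$.

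\subsection{Properties of the Potential}
The field $V/\Gamma$ is stationary with compact spectrum, so $V$ is smooth. Its covariance tends to zero as $|t-t'|\to\infty$, so it is mixing under translations in $t$. By the Borel--Cantelli lemma, $V$ and each of its derivatives are almost surely $O(1+|t|)$. Hence~\eqref{motion} has a unitary propagator, by Kato's theorem~\cite{Kato} with the domain of $-\partial_t^2+t^2$ as invariant space. Since $\mathbb E|\partial_t^jV(0,t)|^2\le C(2\pi)^{2j}$, the function $V(0,\cdot)$ is almost surely entire and satisfies
\begin{equation}\label{entire}
|\partial_t^jV(0,0)|\le B^{j+1}\qquad(j\ge0)
\end{equation}
for some finite $B$.

Let $\mathcal H$ be the Cameron--Martin space of $V$. We use two standard facts~\cite{Bogachev}. On a compact rectangle, every $C^k$ neighborhood of an element of $\mathcal H$ has positive probability. For each nonzero $W\in\mathcal H$ one can write $V=V^\perp+sW$, where $s$ is a nondegenerate Gaussian variable independent of $V^\perp$.

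\begin{lemma}\label{lem:support}
There is a real number $c$ such that for every smooth real function $\phi$:
\begin{itemize}
\item[(i)] $\phi(t-cz)$ is a limit of elements of $\mathcal H$;
\item[(ii)] $\phi(t)$ is a limit of functions $\int_0^LW(z,t+cz)\,dz$ with $W\in\mathcal H$ and $W(0,\cdot)=0$.
\end{itemize}
The limits hold locally uniformly with all derivatives.
\end{lemma}
\begin{proof}
In case (a), the spectral measure of $|K_1|^2$ is the image of a uniform measure under $(\omega,\omega')\mapsto(\omega-\omega',\omega'^2-\omega^2)$. This map is a local diffeomorphism off the diagonal, so the spectral density is bounded below on some symmetric open set $\mathcal O$. Thus $\Gamma f\in\mathcal H$ for every real $f$ with $\hat f\in C_c^\infty(\mathcal O)$. Such $f$ are dense in $C^\infty(\mathbb R^2)$, because a compactly supported distribution that annihilates them has an entire Fourier transform vanishing on $\mathcal O$. This gives (i) with $c=0$. The class of such $f$ is closed under multiplication by $z$. For (ii), take $W=z\Gamma f$ with $f$ close to $2\phi/(L^2\Gamma)$.

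In case (b), the same argument gives a dense set of $f\in C^\infty(\mathbb R)$ with $f(t-c_lz)\in\mathcal H$ for every $l$. This gives (i) with $c=c_1$. For (ii), take $W=f(t-c_1z)-f(t-c_2z)$. The map $f\mapsto\int_0^L[f(t)-f(t+(c_1-c_2)z)]\,dz$ lowers the degree of a nonconstant polynomial by exactly one, so its range contains all polynomials.
\end{proof}

\section{Channel Model}\label{sec:model}
In this section we describe the channel inside one well. Put $h=P^{-1/2}$, so that~\eqref{motion} reads $ih^2\partial_zx=(-h^2\partial_t^2+V)x$. Constants $C$, and those implied by $O(\cdot)$, may depend on all the fixed choices below, but not on $P$. All estimates, including $o(1)$ terms, are uniform over the classes $\cN$ and $\cX$ that we now define.

\subsection{Wells of the Potential}
Our well is a box with steep walls and a sloping floor. Let $0<\varepsilon<1/10$; it will be fixed in section~\ref{sec:simple}. Choose a smooth $v_*\ge-1$ such that
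\begin{itemize}
\item $v_*(t)=t$ on $[0,1]$, and $v_*=12$ outside $(-\varepsilon,1+\varepsilon)$;
\item $v_*$ takes each value in $[1/11,11]$ exactly twice, with nonzero derivative;
\item $v_*$ is affine on both components of $\{2\le v_*\le11\}$.
\end{itemize}
Put $V_*(z,t)=v_*(t-cz)$, $R=|c|L+4$ and $\mathcal R=[0,L]\times[-R-1,R+1]$. Fix cutoffs $\chi\in C_c^\infty(-R,R)$ and $\chi_1\in C_c^\infty(-R-1,R+1)$ with values in $[0,1]$, equal to one on $[-R+1,R-1]$ and $[-R,R]$ respectively. For $V$ close to $V_*$ on $\mathcal R$, define
\begin{gather*}
V^\flat=V_*+\chi_1(V-V_*),\qquad H_z(t,p)=p^2+V^\flat(z,t),\\
\cJ_z(E)=\frac1\pi\int(E-V^\flat(z,t))_+^{1/2}dt,\qquad J_z=\cJ_z(H_z).
\end{gather*}
Write $\cJ_*$ for the function $\cJ_z$ of $V_*$, and put $\cI_j=[\cJ_*(1/j),\cJ_*(j)]$. On the annulus $\{J_z\in\cI_{10}\}$, the action $J_z$ and the angle $\theta_z$, measured from the right turning point, are smooth coordinates~\cite{Arnold}. With $\{a,b\}=a_pb_t-a_tb_p$, we have $\{J_z,\cdot\}=\partial_\theta$ and $dt\,dp=dJ\,d\theta$. Let $\av_z(a)$ be the average of $a$ over $\theta_z$, regarded as a function of $J$. For a function of $t$ alone,
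\[
\av_z(\phi)(\cJ_z(E))=\frac1{2\pi\cJ_z'(E)}\int\phi(t)\,(E-V^\flat(z,t))_+^{-1/2}dt .
\]
If the potential depends on a parameter $\lambda$, which may be $z$, it follows that
\begin{equation}\label{zeromean}
\partial_\lambda J=\cJ'(H)\bigl(\partial_\lambda V^\flat-\av(\partial_\lambda V^\flat)\bigr),
\qquad\text{so}\quad \av(\partial_\lambda J)=0 .
\end{equation}

We need two nondegeneracy properties. First, for $W\in\mathcal H$ put
\[
w_V(J)=\int_0^L\av_z(W(z,\cdot))(J)\,dz .
\]
If $\phi=v_*'f(v_*)$ on the rising side of $v_*$ and $\phi=0$ elsewhere, then $\int\phi\,(E-v_*)_+^{-1/2}dt=\int^Ef(\tau)(E-\tau)^{-1/2}d\tau$. By Abel inversion there is a smooth $\phi$ whose average in the well $v_*$ is $J^2$ on $\cI_{10}$. By Lemma~\ref{lem:support}(ii) we can therefore fix $W\in\mathcal H$ with
\[
W(0,\cdot)=0,\qquad w_{V_*}''>1\ \text{ on }\cI_{10}.
\]

Second, for an intensity $\rho>0$ define $F$ and $M$ by
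\begin{equation}\label{mass}
F(E)=\int_{V^\flat(0,t)\le E}\rho(t)\,dt=M(\cJ_0(E)).
\end{equation}
Thus $M(J)$ is the input energy with action at most $J$, and $M'=F'/\cJ_0'>0$. If $V=V_*$ and $\rho$ is constant, then $F'$ is constant near $E=8$. The affine walls have slopes of size at least $9/\varepsilon$, so
\[
2\pi\cJ_*''(8)\le-\tfrac12\,8^{-3/2}+\tfrac{2\varepsilon}{9}\,6^{-1/2}<0 .
\]
In that case $M''(\cJ_*(8))>0$.

Let $\cN$ be the set of smooth potentials such that
\[
\|V-V_*\|_{C^6(\mathcal R)}\le\varepsilon_1,\qquad \|V\|_{C^k(\mathcal R)}\le B_k\quad(k\ge0),
\]
and such that $V(0,\cdot)$ is entire and satisfies~\eqref{entire} with a fixed $B$. Let $\cX$ be the set of functions $u$ with spectrum in $[-\pi,\pi]$ whose intensity $\rho=|u|^2$ satisfies $|\rho-\frac12|\le\varepsilon_1$ on $\mathbb R$. Bernstein's inequality bounds all derivatives of $u$, and gives $|\rho^{(j)}|\le(2\pi)^j\varepsilon_1$ for $j\ge1$.

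By continuity, we can fix $\varepsilon_1<10^{-3}$ so that for all $V\in\cN$ and $u\in\cX$:
\begin{itemize}
\item $w_V''\ge1$, $M'\ge1/C$ and $|\cJ_z^{-1}-\cJ_*^{-1}|\le10^{-3}$ on $\cI_{10}$;
\item $M''(J_L)\ge1/C$ on the curve $p^2+V_*(L,t)=8$.
\end{itemize}
By Lemma~\ref{lem:support}(i), we can then choose $B$ and the $B_k$ so that $\Pr(V\in\cN)>0$. The set $\cN$ is convex and does not depend on $P$.

\subsection{Effect of XPM in a Well}
Let $\Op(a)$ be the Weyl operator of the symbol $a(t,p)$, with kernel
\[
\frac1{2\pi h}\int a\Bigl(\frac{t+t'}2,p\Bigr)e^{ip(t-t')/h}dp .
\]
The receiver computes the Wigner distribution of the windowed output,
\[
Z(a)=h^2\langle\chi y,\Op(a)\chi y\rangle,\qquad a\in C_c^\infty(\mathbb R^2).
\]
This is defined in white noise because $\chi\Op(a)\chi$ has a smooth, compactly supported kernel. We compare $Z$ with
\[
\mu(a)=\frac1{2\pi}\iint a(t,p)\,M'(J_L(t,p))\,dt\,dp,
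\]
which depends on the pair $(u,V)$. Fix a sufficiently large integer $r$. We say that $(u,V)\in\cX\times\cN$ \emph{fits} $Z$ if, for all smooth $a$ supported in $\{J_L\in\cI_9\}$,
\begin{align}
|Z(a)-\mu(a)|&\le h^{1/2}(\log P)^2\|a\|_{C^r},\label{fit1}\\
|Z(a)-\mu(a)|&\le h\,(\log P)^2\|a\|_{C^r}\quad\text{if $a$ is a function of }J_L.\label{fit2}
\end{align}

\begin{theorem}\label{thm:model}
There are sets $\cN_P\subset\cN$ with $\Pr(V\in\cN\setminus\cN_P)\to0$ and the following property. Let $V\in\cN_P$ and $u\in\cX$, let $x$ solve~\eqref{motion}, and suppose that $\psi=hx$ satisfies
\begin{gather}
\|\psi(0)-u\|_{L^2(-R,R)}\le h,\label{hyp1}\\
\|\psi(L)\|^2_{L^2(-R,R)}+\int_0^L\|\psi(z)\|^2_{L^2(-R,R)}dz\le(\log P)^2.\label{hyp2}
\end{gather}
Then $(u,V)$ fits $Z$ with probability $1-O(1/\log P)$ over the noise.
\end{theorem}

The proof occupies the remainder of this section. Put $\hat H_z=-h^2\partial_t^2+V^\flat(z,\cdot)$. Let $U(z,z')$ be the propagator of $ih^2\partial_z=\hat H_z$, and let $U=U(L,0)$.

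We use the following facts of the Weyl calculus~\cite[Chapters 4 and 14]{Zworski}. Symbols with bounded derivatives give bounded operators, and real symbols give self-adjoint ones. For such symbols $a,b$, with $a$ compactly supported,
\begin{gather*}
\Op(a)\Op(b)=\Op(ab)+O(h),\\
\tfrac ih[\Op(a),\Op(b)]=\Op(\{a,b\})+O(h),\\
\tfrac ih[\hat H_z,\Op(a)]=\Op(\{H_z,a\}+h^2\mathcal Da)+O(h^4),
\end{gather*}
where $\mathcal D$ is a constant multiple of $(\partial_t^3V^\flat)\partial_p^3$. If the supports of $a$ and $b$ are disjoint, then $\Op(a)\Op(b)=O(h^k)$ for every $k$; here $b$ may also be polynomial in $p$. For $g\in C_c^\infty$ we have $g(\hat H_z)=\Op(g(H_z))+O(h)$. These errors are in operator norm and involve only finitely many derivatives of the symbols. Writing $a=a(t,0)+p\,a_1$ also gives
\begin{equation}\label{lowfreq}
\|\Op(a)f-a(\cdot,0)f\|_2\le Ch\|f\|_{H^1}.
\end{equation}

\subsection{Conservation of the Action}
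The next lemma is an operator form of classical averaging~\cite{Arnold}. For $a=0$ it gives an approximate invariant in the sense of Lewis and Riesenfeld~\cite{Lewis}.

\begin{lemma}\label{lem:adiabatic}
Let $V\in\cN$, and let $\mathcal K$ be a compact subset of the interior of $\cI_{10}$. Let $g(J)$ and $a_z(t,p)$ be smooth and supported in $\mathcal K$ and $\{J_z\in\mathcal K\}$ respectively. Put
\[
q_0=g(J_z)+\int_0^z\av_{z'}(a_{z'})(J_z)\,dz' .
\]
There are $q_1,q_2$ supported in $\{J_z\in\mathcal K\}$ such that $Q_z=\Op(q_0+hq_1+h^2q_2)$ satisfies
\begin{equation}\label{heis}
\partial_zQ_z+ih^{-2}[\hat H_z,Q_z]=\Op(a_z)+O(h^2).
\end{equation}
If $a=0$, then $q_1,q_2$ are supported in $\{J_z\in\operatorname{supp}g'\}$. If $g=0$ and $a_0=0$, then $Q_0=O(h^2)$.
\end{lemma}
\begin{proof}
Since $\{H,q_0\}=0$, it is enough to solve
\[
\{H,q_1\}=a-\partial_zq_0,\qquad \{H,q_2\}=-\partial_zq_1-\mathcal Dq_0 .
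\]
An equation $\{H,q\}=b$ is solved by integration in $\theta$ whenever $\av(b)=0$. By~\eqref{zeromean}, the average of $\partial_z[f(z,J_z)]$ is $(\partial_zf)(z,J)$ for any $f$. So the first right side has average zero. Let $\tilde q_1$ be its solution of average zero, and put $q_1=\tilde q_1+f(z,J_z)$, where
\[
f(0,\cdot)=0,\qquad \partial_zf=-\av_z(\partial_z\tilde q_1+\mathcal Dq_0).
\]
Then the second right side has average zero, and we let $q_2$ be its solution of average zero. Every step is local in $J$, which gives the statements on supports. If $g=0$ and $a_0=0$, then $q_0$, $\partial_zq_0$ and $q_1$ vanish at $z=0$.
\end{proof}

The left side of~\eqref{heis}, conjugated by $U(L,z)$, is the derivative of $U(L,z)Q_zU(z,L)$. For $a=0$ we obtain
\begin{gather}
Q_zU(z,L)=U(z,L)Q_L+O(h^2),\label{inv2}\\
\Op(g(J_L))\,U=U\Op(g(J_0))+O(h).\label{inv1}
\end{gather}
By~\eqref{inv1} and~\eqref{lowfreq}, for a symbol $a=g(J_L)$,
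\begin{equation}\label{radial}
\langle U\chi u,\Op(a)U\chi u\rangle=\int\rho(t)\,g(J_0(t,0))\,dt+O(h\|a\|_{C^r}),
\end{equation}
and the integral equals $\int gM'\,dJ=\mu(a)$.

Fix real cutoffs $\kappa_0,\kappa_1,\kappa_2$ supported in the interior of $\cI_{10}$. We take $\kappa_0=1$ on $\cI_9$, and each later one equal to one on an open interval containing the support of the one before. From now on $Q_z$ denotes the operator of Lemma~\ref{lem:adiabatic} for $g=\kappa_1$ and $a=0$.

\subsection{Distribution along the Orbits}
For most potentials the trapped light is spread evenly in the angle. For $V\in\cN$ put
\[
\Theta(V)=\sup\bigl|\langle U\chi u,\Op(a)U\chi u\rangle-\mu(a)\bigr| ,
\]
where the supremum is over $u\in\cX$ and over $a$ supported in $\{J_L\in\cI_9\}$ with $\|a\|_{C^r}\le1$.

\begin{lemma}\label{lem:angle}
$\mathbb E[\mathbf 1_{\cN}(V)\,\Theta(V)]\le C(h\log P)^{1/2}$.
\end{lemma}
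The proof is in the appendix. Let $\cN_P=\{V\in\cN:\Theta(V)\le h^{1/2}\log P\}$. Markov's inequality gives $\Pr(V\in\cN\setminus\cN_P)\to0$.

\subsection{Light from Outside the Well, and Noise}
Since $V=V^\flat$ on the support of $\chi$, Equation~\eqref{heis} gives
\[
(\partial_z+ih^{-2}\hat H_z)\,Q_z\chi\psi=O(h^2)\chi\psi-iQ_z[\partial_t^2,\chi]\psi .
\]
The symbol of $Q_z$ is supported away from the support of $\chi'$. So the right side has norm $O(h^2)\|\psi(z)\|_{L^2(-R,R)}$. Duhamel's formula, with~\eqref{hyp1}, \eqref{hyp2} and~\eqref{inv2}, yields
\[
Q_L\chi\psi(L)=Q_LU\chi u+O(h).
\]
If $a$ is supported in $\{J_L\in\cI_9\}$, then $\Op(a)=Q_L\Op(a)Q_L+O(h^2\|a\|_{C^r})$. Therefore
\begin{equation}\label{local}
\langle\chi\psi(L),\Op(a)\chi\psi(L)\rangle=\langle U\chi u,\Op(a)U\chi u\rangle+O(h\|a\|_{C^r}).
\end{equation}

Next, $hy=\psi(L)+hn$. Put $A=\chi\Op(a)\chi$. The terms of $Z(a)$ that are linear in $n$ have mean absolute value $O(h\log P)\|A\|$, by~\eqref{hyp2}. The quadratic term has mean absolute value at most $Ch^2(|\operatorname{tr}A|+\|A\|_{HS})$. By the formula for the kernel, this is $O(h\|a\|_\infty)$ for symbols supported in a fixed box. Expand $a$ in a Fourier series on a larger box and multiply the series by a cutoff. Summing these bounds shows that the supremum of the noise terms over $\|a\|_{C^r}\le1$ has expectation $O(h\log P)$. It therefore exceeds $\frac12h(\log P)^2$ with probability $O(1/\log P)$.

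Outside this event, \eqref{local} and the definition of $\cN_P$ give~\eqref{fit1}, while~\eqref{local} and~\eqref{radial} give~\eqref{fit2}. This proves Theorem~\ref{thm:model}.\qed

\section{Simplified Channel Model}\label{sec:simple}
The functional $\mu$ still involves the potential at both ends of the fiber. In this section we remove it, leaving a channel that reports the input intensity as one of a short list. Put
\[
m=\lceil2\log P/\log\log P\rceil ,
\]
and note that $C^m=P^{o(1)}$ for every constant $C$. We regard intensities as entire functions.

\begin{theorem}\label{thm:list}
For each $0<\eta<1$, the wall width $\varepsilon$ can be chosen so that the following holds for large $P$. The set $\cX\times\cN$ can be divided into at most $P^{6\eta m}$ classes such that any two pairs $(u,V)$ and $(\tilde u,\tilde V)$ that lie in the same class and fit the same $Z$ satisfy
\[
|\tilde\rho-\rho|\le h^{1-o(1)}
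\]
on each fixed disc of the complex plane.
\end{theorem}

A tilde marks the quantities of the second pair throughout the proof.

\subsection{The Potential at the Output}
\begin{lemma}\label{lem:out}
If two pairs fit the same $Z$, then $|\tilde M'-M'|\le h^{1-o(1)}$ on $\cI_5$.
\end{lemma}
\begin{proof}
We use the following interpolation fact twice. Suppose that each derivative of $f$ is bounded independently of $h$ on an open set, and that $|\int fa|\le h^{\gamma-o(1)}\|a\|_{C^{r+1}}$ for all test functions $a$ there. Then $f$ and each of its derivatives are at most $h^{\gamma-o(1)}$ on compact subsets. Indeed, after a cutoff, $|\hat f(\xi)|$ is bounded both by $h^{\gamma-o(1)}(1+|\xi|)^{r+1}$ and by $C_k(1+|\xi|)^{-k}$ for every $k$.

Put $f=M'(J_L)$ and $\tilde f=\tilde M'(\tilde J_L)$. By~\eqref{fit1}, $\tilde f-f$ and its derivatives are at most $h^{1/2-o(1)}$ near the curve $p^2+V_*(L,t)=8$. Let $v=V(L,\cdot)$ and $\tilde v=\tilde V(L,\cdot)$. Subtracting the identities $\{H_L,f\}=0$ and $\{\tilde H_L,\tilde f\}=0$ gives
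\[
(\tilde v-v)'f_p=2p(\tilde f-f)_t-\tilde v'(\tilde f-f)_p .
\]
On the part of the curve where $p\ge1$, the factor $f_p=2p\,\cJ_L'M''(J_L)$ is bounded away from zero. So $(\tilde v-v)'$ and its derivatives are at most $h^{1/2-o(1)}$ on the interval $\{V_*(L,\cdot)\le7\}$.

For $0\le\lambda\le1$, let $J^\lambda$ be the action of the potential $v+\lambda(\tilde v-v)$. An additive constant in $\tilde v-v$ cancels in~\eqref{zeromean}. Hence $\partial_\lambda J^\lambda$ and its derivatives in $(t,p)$ are at most $h^{1/2-o(1)}$ on the region $\{1/7\le p^2+V_*(L,t)\le13/2\}$.

Let $g$ be supported in $\cI_6$, so that each $g(J^\lambda)$ is supported in this region. Put $a=g(J^1)-g(J^0)$. Then $\|a\|_{C^r}\le h^{1/2-o(1)}\|g\|_{C^{r+1}}$. Since $\partial_\lambda J^\lambda$ has average zero on the orbits of $J^\lambda$,
\[
2\pi\mu(a)=\int_0^1\!\!\iint\bigl(M'(J^0)-M'(J^\lambda)\bigr)\,g'(J^\lambda)\,\partial_\lambda J^\lambda\,dt\,dp\,d\lambda .
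\]
The integrand contains two factors of size $h^{1/2-o(1)}$. With~\eqref{fit1} this gives $|Z(a)|\le h^{1-o(1)}\|g\|_{C^{r+1}}$. On the other hand, \eqref{fit2} for the two pairs gives
\[
\Bigl|Z(a)-\int g\,(\tilde M'-M')\,dJ\Bigr|\le h^{1-o(1)}\|g\|_{C^r}.
\]
A second use of the interpolation fact completes the proof.
\end{proof}

\subsection{The Potential at the Input}
The function $M$ mixes $\rho$ with the potential at $z=0$. The shape of the well separates them. Orbits above the floor turn on the walls, and will determine the potential. Orbits that turn on the floor will then determine $\rho$.

In this subsection $\|\cdot\|$ is the supremum norm on $[0,1]$. The symbol $\Lambda$ denotes absolute constants, which may change from line to line and do not depend on $\varepsilon$.

\begin{lemma}\label{lem:moment}
Suppose that $|v|\le3/2$ and $v'\ge1/2$ on $[0,1]$. Every real polynomial $q$ of degree less than $m$ satisfies
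\[
\|q\|\le\Lambda^m\sup_{3\le E\le4}\Bigl|\int_0^1\frac{q(t)\,dt}{\sqrt{E-v(t)}}\Bigr| .
\]
\end{lemma}
The proof is in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Now let $v=V(0,\cdot)$. The class of a pair records the following numbers:
\begin{itemize}
\item the first $m$ Taylor coefficients of $v$ at $0$, rounded to multiples of $P^{-\eta}$;
\item the first $\lceil\eta m\rceil$ Taylor coefficients of $v$ and of $\rho$, at $0$ and at $1$, rounded to multiples of $P^{-1}$;
\item $\int_0^1\rho$ and $M(\cJ_*(1))$, rounded to multiples of $P^{-1}$.
\end{itemize}
All these numbers are bounded by a constant. So for large $P$ there are at most $(CP^\eta)^m(CP)^{4\eta m+6}\le P^{6\eta m}$ classes.

Take two pairs of one class that fit $Z$. Put $q=\tilde v-v$, $D=\tilde\rho-\rho$ and $\Delta=\|q\|+\|D\|$. By Lemma~\ref{lem:out} and the last recorded number,
\[
e:=P^{-1}+\sup_{\cI_5}|\tilde M-M|\le h^{1-o(1)} .
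\]
By~\eqref{entire}, Bernstein's inequality and the choice of $m$, the functions $q$ and $D$ are within $P^{-2+o(1)}$ of their Taylor polynomials of degree less than $m$ on each fixed disc. In particular $\|q\|\le P^{-\eta+o(1)}$. A polynomial of degree at most $m$ grows by at most a factor $\Lambda^m$ from an interval $I\subset[0,1]$ of length at least $1/5$ to the disc $|t|\le3$; this is Bernstein's lemma~\cite{Ransford}. So for $f=q$, $D$ or $\int_0^tD$,
\begin{equation}\label{growth}
\sup_{|t|\le3}|f|\le\Lambda^m\bigl(\sup\nolimits_I|f|+P^{-1}\bigr).
\end{equation}
Let $\omega$ be the supremum of $|q|+|D|$ on the walls $[-\varepsilon,0]\cup[1,1+\varepsilon]$. Expand $q$ and $D$ at $0$ and at $1$. The first $\lceil\eta m\rceil$ coefficients are at most $P^{-1}$, and the others are bounded by~\eqref{growth} and Cauchy's estimate. Hence
\begin{equation}\label{walls}
\omega\le\Lambda^m(\varepsilon^{\eta m}\Delta+P^{-1}).
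\end{equation}
For $1/3\le E\le4$, Equation~\eqref{mass} and the definition of $\cJ_0$ give
\begin{align}
\tilde F(E)-F(E)&=M(\tilde\cJ_0(E))-M(\cJ_0(E))+O(e),\label{dF}\\
\tilde\cJ_0(E)-\cJ_0(E)&=-\frac1{2\pi}\int_0^1\!\!\int_{-\varepsilon}^{1+\varepsilon}q\,(E-v-\lambda q)_+^{-1/2}dt\,d\lambda .\label{dJ}
\end{align}

\emph{Orbits above the floor.} Let $3\le E\le4$. Both turning points lie on the walls, and they move by $O(\omega)$ when $v$ is replaced by $\tilde v$. Also $|\int_0^1D|\le P^{-1}$. Thus $\tilde F-F=O(\omega+e)$. Since $M'\ge1/C$, Equation~\eqref{dF} gives $\tilde\cJ_0-\cJ_0=O(\omega+e)$. The walls contribute $O(\omega)$ to~\eqref{dJ}, and so
\[
\int_0^1q\,(E-v)^{-1/2}dt=O(\omega+e+\|q\|^2).
\]
Apply Lemma~\ref{lem:moment} to the Taylor polynomial of $q$. The quadratic term can be absorbed because $\Lambda^m\|q\|\to0$. We obtain
\begin{equation}\label{qbound}
\|q\|\le C\Lambda^m(\omega+e).
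\end{equation}

\emph{Orbits that turn on the floor.} Let $1/3\le E\le2/3$. By~\eqref{dF} and~\eqref{dJ}, $\tilde F-F=O(\|q\|+\omega+e)$. The left turning point lies on the wall, and the right one, $t_+(E)$, sweeps out an interval containing $[2/5,3/5]$. The definition of $F$ gives
\[
\tilde F(E)-F(E)=\int_0^{t_+(E)}D+O(\|q\|+\omega).
\]
By~\eqref{growth} for $\int_0^tD$ and Cauchy's estimate, $\|D\|\le C\Lambda^m(\|q\|+\omega+e)$.

Together with~\eqref{qbound} and~\eqref{walls}, this gives
\[
\Delta\le C\Lambda^m(\varepsilon^{\eta m}\Delta+e).
\]
This last $\Lambda$ is absolute, so $\varepsilon$ can be fixed at the outset with $\Lambda\varepsilon^\eta\le1/2$. For large $P$ the first term is then absorbed, and $\Delta\le h^{1-o(1)}$. Passing from $[0,1]$ to any fixed disc, as in~\eqref{growth}, costs a further factor $C^m=P^{o(1)}$.
\end{proof}

\section{Channel Capacity}\label{sec:cap}
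In this section we code over many wells. Wells of the required shape are rare, but we need only one in each time slot, and the slots lengthen as $P$ grows.

\begin{theorem}\label{thm:cap}
Consider the channel~\eqref{motion}--\eqref{output} with covariance~\eqref{cov} of type (a) or (b), and keep all parameters other than $P$ fixed. Then $\cC(P)\le\log(1+P/\sigma^2)$, and
\[
\lim_{P\to\infty}\frac{\cC(P)}{\log P}=1 .
\]
The limit is unchanged under the peak constraint $|x_j|^2\le P$.
\end{theorem}
\begin{proof}
For the upper bound, give $V$ to the receiver. The propagated sinc pulses are orthonormal, and projecting on them gives an additive Gaussian noise channel with signal to noise ratio $P/\sigma^2$.

For the lower bound, fix $0<\delta<1/10$. Put $\eta=\delta^2/12$, and take $\varepsilon$ from Theorem~\ref{thm:list}. By ergodicity there is an integer $b_0$, independent of $P$, such that with probability at least $1-\delta$ one of the translates $V(\cdot,b+\cdot)$, $b=0,\dots,b_0$, lies in $\cN$. Let $P$ be large, and put
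\[
d=\Bigl\lfloor\frac{\delta\log P}{\log\log P}\Bigr\rfloor,\qquad
\ell=\Bigl\lceil\frac{d+1}{2(1-\delta)}\Bigr\rceil,\qquad T=(k_0+1)\ell .
\]
There are $k_0$ slots, centered at $\ell,2\ell,\dots,k_0\ell$. We let $k_0\to\infty$ with $P$ fixed.

\emph{Codewords.} For each message, draw independent numbers $\xi_{kj}$ uniformly from $[-\varepsilon_1/2,\varepsilon_1/2]$. Using the pulses of derivative sampling~\cite{Linden}, form
\[
\rho(t)=\frac12+\sum_{k=1}^{k_0}\sum_{j=0}^{d-1}\xi_{kj}\,(t/\ell-k)^j\sinc^{d+1}(t/\ell-k).
\]
We have $|s^j\sinc^{d+1}s|\le\pi^{-j}\sinc^2s$ and $\sum_k\sinc^2(s-k)\le1$, so $|\rho-\frac12|\le\varepsilon_1$. The exponential type of $\rho$ is at most $2\pi(1-\delta)$.

By Akhiezer's theorem~\cite[\S7.5]{Boas}, an entire function of type at most $2\tau$ that is bounded and nonnegative on $\mathbb R$ equals $|u|^2$ there, with $u$ entire of type at most $\tau$. So $\rho=|u|^2$ for some $u\in\cX$ of type at most $\pi(1-\delta)$. Send $x_j=\sqrt P\,u(j)$ for $1\le j\le T$; then $|x_j|^2\le P$. Integrating $u(\zeta)/((\zeta-t)\sin\pi\zeta)$ along the lines $\operatorname{Re}\zeta=\frac12$ and $\operatorname{Re}\zeta=T+\frac12$ gives the usual truncation bound
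\begin{equation}\label{trunc}
|hx(0,t)-u(t)|\le C/\min(t,T-t),\qquad 1\le t\le T-1 .
\end{equation}

\emph{Decoder.} Let $Z_{kb}$ be the functional $Z$ computed from $y(k\ell+b+\cdot)$. Slot $k$ \emph{accepts} the message with waveform $u$ if, for some $b\in\{0,\dots,b_0\}$ and some $V'\in\cN$, the pair $(u(k\ell+b+\cdot),V')$ fits $Z_{kb}$. The decoder looks for a unique message accepted by at least $(1-3\delta)k_0$ slots.

\emph{The transmitted message.} We check the hypotheses of Theorem~\ref{thm:model} slot by slot. A given slot has a translate of $V$ in $\cN_P$ with probability at least $1-\delta-o(1)$. By the ergodic theorem, the fraction of slots without one is at most $2\delta$, with probability tending to one as $k_0\to\infty$.

The windows $(k\ell-R,k\ell+b_0+R)$ are disjoint, and $\|hx(z,\cdot)\|_2^2\le T$ for every $z$. So~\eqref{hyp2} fails in at most $(L+1)T/(\log P)^2$ slots, which is a fraction $O(1/\log P)$ of them. By~\eqref{trunc}, the number of slots in which~\eqref{hyp1} fails is bounded independently of $k_0$.

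Given $V$ and the codeword, the remaining slots accept independently, each with probability $1-O(1/\log P)$. Hence, for large $P$, the transmitted message is accepted by at least $(1-3\delta)k_0$ slots with probability tending to one.

\emph{Other messages.} At $t=k\ell$, the pulses of the other slots vanish to order $d+1$. So the first $d$ Taylor coefficients of $\rho$ at $k\ell$ depend only on $(\xi_{kj})_{j<d}$. The dependence is affine and triangular, with determinant $\ell^{-d(d-1)/2}\ge P^{-\delta d/2}$.

Fix $y$. By Theorem~\ref{thm:list} and Cauchy's estimate, the coefficient vectors of the waveforms accepted by slot $k$ lie in at most $(b_0+1)P^{6\eta m}$ cubes of side $h^{1-o(1)}$. Note that $6\eta m=(1+o(1))\delta d$. For a message that was not sent, the coefficient vector falls in these cubes with probability at most
\[
(b_0+1)P^{6\eta m}\bigl(h^{1-o(1)}P^{\delta/2}/\varepsilon_1\bigr)^d\le P^{-(1/2-2\delta)d},
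\]
independently for each $k$. That message is therefore accepted by $(1-3\delta)k_0$ or more slots with probability at most $2^{k_0}P^{-(1/2-2\delta)(1-3\delta)dk_0}$.

By the union bound, every rate below
\[
\frac{(1/2-2\delta)(1-3\delta)\,d\log P-\log2}{\ell}
\]
is achievable. Since $d/\ell\to2(1-\delta)$,
\[
\liminf_{P\to\infty}\frac{\cC(P)}{\log P}\ge(1-4\delta)(1-3\delta)(1-\delta).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

We can now compare with Lemma 2 of~\cite{Kakavand}. That lemma inserts the entropy of a real Gaussian phase into Lapidoth's formula~\cite{Lapidoth}. The formula requires the entropy of the phase modulo $2\pi$, which is at most $\log2\pi$. With this correction, the lumped discrete-time channel has capacity $\frac12\log P+O(1)$. By Theorem~\ref{thm:cap}, even the corrected value is asymptotically only half the capacity of the channel~\eqref{motion}--\eqref{cov}.

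\section{Conclusion}
We have found the leading term of the high-power capacity of the dispersive XPM channel with a smooth Gaussian potential, a band-limited input and an unfiltered receiver. It equals that of the linear fiber, although the interference grows with the signal and is unknown at both ends. For this model an upper bound can improve on $\log(1+P/\sigma^2)$ by at most $o(\log P)$.

The result is asymptotic, and the proof gives no useful rate at practical powers. The receiver measures frequencies of order $\sqrt P$, so $\cC(P)$ is not the spectral efficiency of a WDM system with demultiplexing filters. The model also omits self-phase modulation and the nonlinear evolution of the neighbors. We have not determined the size of the $o(\log P)$ term, or the smallest receiver bandwidth that keeps the full pre-log.

\section{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:angle}.}
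We vary the potential along the single direction $W$. Different energy levels then contribute oscillations of different frequencies, which we sum as in the large sieve~\cite{Montgomery}. Norms without a subscript are $L^2$ or operator norms.

\medskip
\noindent\emph{Step 1: no level holds much energy.} Let $\Pi_j$ be the spectral projection of $\hat H_0$ on $[jh,(j+1)h)$. We claim that
\begin{equation}\label{spread}
\|\Pi_jf\|\le Ch^{1/2}\|f\|_{H^2}\qquad\text{if }\cJ_0(jh)\in\cI_{10}.
\end{equation}
Put $E=jh$ and $v=V^\flat(0,\cdot)$, and let $\phi$ be a unit vector in the range of $\Pi_j$. Then $\|(\hat H_0-E)\phi\|\le h$ and $\|h\phi'\|\le C$. We bound $\langle\phi,f\rangle$ using a partition of unity. If $f$ is supported away from the two turning points, then
\[
f=(\hat H_0-E)\frac f{v-E}+h^2\Bigl(\frac f{v-E}\Bigr)'',
\]
so $\langle\phi,f\rangle=O(h)\|f\|_{H^2}$.

Near a turning point, use Langer's variable $\zeta(t)$, the smooth local coordinate with $\zeta\zeta'^2=v-E$. Let $\Phi(\zeta)$ be $|\zeta'|^{1/2}\phi$ times a cutoff equal to one on the support of $f$. Then $-h^2\Phi''+\zeta\Phi=O(h)$ in $L^2$, that is, $\hat\Phi'(\xi)=ih^2\xi^2\hat\Phi(\xi)+O(h)$ in $L^2$. The derivative of $|\hat\Phi|^2$ therefore has $L^1$ norm $O(h)$, and $\|\hat\Phi\|_\infty\le Ch^{1/2}$. The Fourier transform of an $H^1$ function is integrable, so $|\langle\phi,f\rangle|\le Ch^{1/2}\|f\|_{H^1}$. This proves~\eqref{spread}.

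\medskip
\noindent\emph{Step 2: reduction to one mode.} A symbol in the definition of $\Theta$ has a Fourier expansion
\[
a=\sum_{k,l}a_{kl}\,e_{kl},\qquad e_{kl}=\kappa_0(J_L)\,e^{ilJ_L+ik\theta_L},
\]
with $|a_{kl}|\le C(1+|k|+|l|)^{-r}$; note that $\cI_{10}\subset(0,2\pi)$. By~\eqref{radial}, the part with $k=0$ gives $\mu(a)+O(h)$. Similarly, $\chi u=\sum_\nu u_\nu\chi_1e^{i\pi\nu t/(R+1)}$ with $|u_\nu|\le C(1+|\nu|)^{-4}$. It is enough to prove, for $k\ne0$ and fixed $f_1,f_2$ of unit $H^2$ norm, that
\begin{equation}\label{meansq}
\mathbb E\bigl[\mathbf 1_{\cN}|\langle f_1,Gf_2\rangle|^2\bigr]\le Ch\log P,\qquad G=U^*AU,\quad A=\Op(e_{kl}).
\end{equation}
From here on, constants may grow as a fixed power of $1+|k|+|l|$. Each step uses a fixed number of derivatives of $e_{kl}$, so this power does not depend on $r$, and the sum over modes converges for large $r$.

Write $V=V^\perp+sW$ and condition on $V^\perp$. By convexity, $S=\{s:V\in\cN\}$ is an interval, and its length is $O(1)$. The density of $s$ is bounded. So it suffices to bound $\int_S|\langle f_1,Gf_2\rangle|^2ds$. Because $W(0,\cdot)=0$, the operator $\hat H_0$ and the projections $\Pi_j$ do not depend on $s$.

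\medskip
\noindent\emph{Step 3: the derivative in $s$.} Duhamel's formula gives
\[
\partial_sG=U^*\bigl(\partial_sA+ih^{-2}[\cW,A]\bigr)U,\qquad
\cW=\int_0^LU(L,z)\,\chi_1W\,U(z,L)\,dz ,
\]
and $\partial_sA=O(1)$. The symbol of $Q_L$ is one near the support of $e_{kl}$. So~\eqref{inv2} gives $U(z,L)A=Q_zU(z,L)A+O(h^2)$. By disjointness of supports,
\[
\bigl(\chi_1W-\Op(\kappa_2(J_z)W)\bigr)Q_z=O(h^2).
\]
Thus in $\cW A$ we may replace $\chi_1W$ by $\Op(\kappa_2(J_z)W)$, with error $O(h^2)$. The same holds in $A\cW$, by applying this to $A^*$ and taking adjoints.

Now apply Lemma~\ref{lem:adiabatic} with $g=0$ and $a_z=\kappa_2(J_z)W$, which vanishes at $z=0$. Integrating~\eqref{heis} gives
\[
[\cW,A]=\bigl[\Op\bigl((\kappa_2w_V)(J_L)+hq_1\bigr),A\bigr]+O(h^2).
\]
Since $\{J_L,e_{kl}\}=ike_{kl}$, it follows that
\[
ih^{-2}[\cW,A]=\frac{ik}h\,A\Op\bigl((\kappa_2w_V)'(J_L)\bigr)+O(1).
\]
Move the last factor through $U$ by~\eqref{inv1}, and express it as a function of $\hat H_0$. With $\Omega_s=(\kappa_2w_V)'\circ\cJ_0$, we obtain
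\begin{equation}\label{dG}
\partial_sG=\frac{ik}h\,G\,\Omega_s(\hat H_0)+\mathcal E_s,\qquad\|\mathcal E_s\|\le C .
\end{equation}
In the same way, $G=G\,(\kappa_1\circ\cJ_0)(\hat H_0)+O(h)$.

\medskip
\noindent\emph{Step 4: summation over levels.} By the last identity,
\[
\langle f_1,Gf_2\rangle=\sum_j\langle f_1,G\Pi_jf_2\rangle+O(h).
\]
The sum is over the $O(1/h)$ indices for which $[jh,(j+1)h)$ meets the support of $\kappa_1\circ\cJ_0$. Write the $j$th term as $e^{i\varphi_j(s)}\beta_j(s)$, where $\varphi_j'=k\Omega_s(jh)/h$. On the range of $\Pi_j$ we have $\Omega_s(\hat H_0)-\Omega_s(jh)=O(h)$. So~\eqref{dG} gives
\[
b_j:=|\beta_j|+|\beta_j'|\le C\bigl(\|\Pi_jG^*f_1\|+\|\Pi_j\mathcal E_s^*f_1\|\bigr)\|\Pi_jf_2\| .
\]
By~\eqref{spread} and the orthogonality of the $\Pi_j$, we have $\sum_jb_j(s)^2\le Ch$ for every $s\in S$.

The energies in the sum lie in an interval on which $\kappa_2\circ\cJ_0=1$, and $w_V''\ge1$ on $\cI_{10}$. Hence
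\[
|\varphi_j'-\varphi_{j'}'|\ge|j-j'|/C,\qquad|\varphi_j''-\varphi_{j'}''|\le C|j-j'| .
\]
Integrating by parts once when $j\ne j'$, we find
\[
\Bigl|\int_Se^{i(\varphi_j-\varphi_{j'})}\beta_j\overline{\beta_{j'}}\,ds\Bigr|
\le\frac C{1+|j-j'|}\Bigl(\sum_{s\in\partial S}b_jb_{j'}+\int_Sb_jb_{j'}\,ds\Bigr).
\]
The matrix $1/(1+|j-j'|)$ has row sums $O(\log P)$. Summing over $j$ and $j'$ gives~\eqref{meansq}.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:moment}.}
Normalize $\sup_{[0,1]}|q|=1$, and let $\Sigma\le1$ be the supremum in the lemma. The function
\[
g(\zeta)=\int_0^1q\,(1-\zeta v)^{-1/2}dt=\sum_{k\ge0}\binom{2k}k4^{-k}\zeta^k\int_0^1qv^k\,dt
\]
is analytic and bounded by $2$ for $|\zeta|<1/2$, and it is bounded by $2\Sigma$ on $[1/4,1/3]$. Apply the two-constants theorem~\cite{Ransford} in the disc slit along this segment. It gives $|g|\le2\Sigma^\vartheta$ for $|\zeta|\le1/8$, with an absolute $\vartheta>0$. By Cauchy's estimate, $|\int_0^1qv^k|\le\Lambda^{k+1}\Sigma^\vartheta$.

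Let $t_1,t_2,\dots$ be the sign changes of $q$ in $(0,1)$; there are fewer than $m$. Since $v$ is increasing, $q(t)\prod_i(v(t)-v(t_i))$ has constant sign. Expanding the product in powers of $v$ gives
\[
2^{-m}\int_0^1|q(t)|\prod_i|t-t_i|\,dt\le\Bigl|\int_0^1q(t)\prod_i\bigl(v(t)-v(t_i)\bigr)dt\Bigr|\le\Lambda^m\Sigma^\vartheta .
\]
By the Remez inequality~\cite{Borwein}, a polynomial of degree at most $m$ has modulus at least $16^{-m}$ times its maximum on $[0,1]$, outside a subset of measure at most $1/4$. A monic one has maximum at least $4^{-m}$. Applying these facts to $q$ and to $\prod_i(t-t_i)$ bounds the left side below by $\Lambda^{-m}$. Hence $\Sigma\ge\Lambda^{-m}$, with a larger absolute $\Lambda$.\qed

\end{document}
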